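\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\renewcommand{\thethm}{A\arabic{thm}}
\renewcommand{\thelem}{B\arabic{lem}}
\newenvironment{outline}{\begin{proof}[Proof outline]}{\end{proof}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Short Proofs of the Gaussian Limit and Consistency\\ of Quantile Martingale Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quantile martingale posterior (QMP) of Fong and Yiu is generated by a one-line recursion, but the proofs of its Gaussian process limit and its consistency are long. In this paper, we give short proofs of both theorems under weaker assumptions, together with a proof of existence in the Sobolev space. The main idea is to treat the copula update as the conditional expectation of an indicator function. Tightness then follows from the inequalities of Jensen and Doob, with no chaining or bracketing, and the smoothing error is bounded without any bivariate normal probabilities. Our consistency proof also covers estimates that leave the support of the data, a case which the original argument misses. We show that the polynomial contraction rate stated for the QMP is false for this reason, and that truncating the estimate to the sample range restores it.
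\end{abstract}

\section{Introduction}

Martingale posteriors \citep{FHW2023} quantify uncertainty by simulating unseen observations from a sequence of predictive distributions. Building on the copula recursion of \citet{Hahn2018}, \citet{FY2024} developed a version for quantile functions, called the \textit{quantile martingale posterior} (QMP). Later work has concentrated on calibration. \citet{FW2026} and \citet{WFF2026} examine the coverage of credible sets, while \citet{Le2026} obtains a process limit at interior quantile levels for a regression variant with a matrix learning rate.

Beyond existence, the theory of \citet{FY2024} has two central results. The first is that the rescaled posterior fluctuation converges to a Brownian bridge. Its proof extends the bracketing central limit theorem of \citet{vdVW2023} to infinite sums, which requires reworking the chaining argument. The second is posterior consistency. There, most of the effort goes into bounding the smoothing error through the bivariate normal integrals of \citet{Owen1980}. We know of no shorter treatment of either result.

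\subsection{Our contribution}

We prove both results from a single observation: the copula update is an average of step updates. For the Gaussian limit, this reduces tightness to a fourth moment of a sum of independent Bernoulli variables. For consistency, it identifies the smoothing error with the mean displacement of one random variable. Theorems \ref{th:exist}--\ref{th:post} below contain Theorems 1--4 of \citet{FY2024}, with the same numbering, and the last three allow a wider range of bandwidths. We use no lemma from that paper and no functional central limit theorem.

We also correct the frequentist theory. The original consistency proof uses an inequality that is valid only on the support of the data. Our proof avoids it, so consistency holds as claimed. The contraction rate in their Theorems 5 and 6 rests on the same inequality and is false as stated. We give a counterexample, and prove the rate for a truncated estimate. These remarks, like the numbering, refer to the arXiv version of June 2024.

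Several ingredients are borrowed. The use of the Sobolev norm for existence, and the pairing of the rearrangement inequality with the theorem of \citet{RS1971} for consistency and rates, are due to \citet{FY2024}. The martingale in our tightness proof is classical for weighted empirical processes \citep{SW1986}, and \citet{Reeve2024} applies Doob's inequality to a related martingale to prove the Dvoretzky--Kiefer--Wolfowitz--Massart inequality. Deducing results for smoothed empirical processes from unsmoothed ones is also an established strategy \citep[e.g.][]{BZ2023}.

The paper is organized as follows. Section \ref{sec:qmp} recalls the QMP and gives the representation of its update. Section \ref{sec:theory} states the results with proof outlines, and Section \ref{sec:disc} discusses extensions. Appendix \ref{app:pre} states the classical theorems that we cite, and Appendix \ref{app:proofs} contains the complete proofs.

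\section{Quantile martingale posteriors}\label{sec:qmp}

Throughout, $Y_1,Y_2,\ldots$ are i.i.d.\ from a distribution $P^*$ with quantile function $Q^*$. We write $\|\cdot\|_p$ for the norm of $L^p((0,1))$, and $\|f\|_{1,2}^2=\|f\|_2^2+\|f'\|_2^2$ for the squared norm of the Sobolev space $H^1((0,1))$. The associated distances are $d_p$ and $d_{1,2}$. The letter $C$ denotes a finite constant that may change between lines.

\subsection{Increasing rearrangement}

An estimate $Q:(0,1)\to\R$ need not be monotone. Its distribution function and \textit{increasing rearrangement} are
\[
P(y)=\int_0^1\Ind(Q(u)\le y)\,du,\qquad Q^\dagger(u)=\inf\{y:P(y)\ge u\}.
\]
It is immediate that rearrangement preserves pointwise order and fixes every nondecreasing left-continuous function. Right-continuity of $P$ gives
\begin{equation}\label{eq:inverse}
P(y)<u\quad\Longleftrightarrow\quad y<Q^\dagger(u).
\end{equation}

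\subsection{Recursive copula update}

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. For $\rho\in(0,1)$ and $u,v\in(0,1)$, put
\[
H_\rho(u,v)=\Phi\left\{\frac{\Phi^{-1}(u)-\rho\,\Phi^{-1}(v)}{\sigma}\right\},\qquad \sigma=\sqrt{1-\rho^2}.
\]
When one argument is $0$ or $1$ we take the limit, so that $H_\rho(u,0)=1$ and $H_\rho(u,1)=0$.

Fix square-summable weights $\alpha_i>0$ and bandwidths $\rho_i\in(0,1)$, and let $\sigma_i=(1-\rho_i^2)^{1/2}$. The QMP is built in two stages \citep[Algorithms 3 and 4]{FY2024}. The first stage starts from a fixed $Q_0$ and passes through the data:
\begin{equation}\label{eq:fit}
Q_i(u)=Q_{i-1}^\dagger(u)+\alpha_i\left[u-H_{\rho_i}\big(u,P_{i-1}(Y_i)\big)\right],\qquad i=1,\ldots,n,
\end{equation}
where $P_{i-1}$ is the distribution function of $Q_{i-1}$. The second stage, called \textit{predictive resampling}, draws i.i.d.\ $V_i\sim\mathcal U(0,1)$ independently of the data and adds further increments without rearranging. Writing
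\[
g_i(u)=u-H_{\rho_i}(u,V_i),\qquad S_N=\sum_{i=N}^\infty\alpha_ig_i,\qquad Q_{n\infty}=Q_n^\dagger+S_{n+1},
\]
the QMP $\Pi_n(\cdot\mid Y_{1:n})$ is the conditional law of $Q_{n\infty}^\dagger$ given $Y_{1:n}$.

\subsection{The update as a conditional expectation}

If $Z$ is standard normal, then $H_\rho(\cdot,v)$ is the distribution function of $\Phi\{\rho\,\Phi^{-1}(v)+\sigma Z\}$. Take i.i.d.\ standard normal $Z_i$, independent of everything else, and set $U_i=\Phi\{\rho_i\Phi^{-1}(V_i)+\sigma_iZ_i\}$. The argument of $\Phi$ is standard normal, so
\begin{equation}\label{eq:rep}
U_1,U_2,\ldots\text{ are i.i.d. }\mathcal U(0,1),\qquad g_i(u)=\E_Z\left[u-\Ind(U_i\le u)\right],
\end{equation}
where $\E_Z$ integrates over the $Z_i$ alone. The useful feature of (\ref{eq:rep}) is that the law of the $U_i$ does not involve the bandwidths.

In particular, the $g_i$ are independent, centred and bounded by $1$. By orthogonality and Theorem \ref{thm:IN}, the series $S_N$ converges in $L^2((0,1))$, both in mean square and a.s., with
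\begin{equation}\label{eq:var}
\E\|S_N\|_2^2\le\sum_{i\ge N}\alpha_i^2.
\end{equation}

\section{Theory}\label{sec:theory}

We first consider predictive asymptotics, where the data are fixed and the resampling index $N$ grows. We then turn to frequentist asymptotics, where the sample size $n$ grows.

\subsection{Predictive asymptotics}

\subsubsection{Existence and support}

The tuning sequences are those of \citet{FY2024}, except that we require $k<1$ only for Theorem \ref{th:exist}.

\begin{assumption}[Learning rate]\label{as:alpha}
For some $a>0$, we have $\alpha_i=a/(i+1)$.
\end{assumption}

\begin{assumption}[Bandwidth]\label{as:rho}
For some $c\in(0,1)$ and $k>0$, we have $\sigma_i^2=1-\rho_i^2=c\,i^{-k}$.
\end{assumption}

\begin{theorem}\label{th:exist}
Suppose that Assumptions \ref{as:alpha} and \ref{as:rho} hold with $k<1$. For any starting function $Q\in H^1((0,1))$, the resampled sequence $Q+\sum_{i=n+1}^N\alpha_ig_i$ converges a.s.\ in $d_{1,2}$ to a random element of $H^1((0,1))$.
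\end{theorem}

\begin{outline}
A linear change of variables gives $\E\|g_i\|_{1,2}^2\le\sigma_i^{-2}$, and $\sum_i\alpha_i^2\sigma_i^{-2}$ is finite.
\end{outline}

\subsubsection{Gaussian process}

The next theorem justifies approximate sampling from the QMP. It places no condition on the speed at which $\rho_i\to1$.

\begin{theorem}\label{th:gp}
Suppose that Assumption \ref{as:alpha} holds and $\rho_i\to1$. Then the series $S_N$ converges uniformly a.s., and $\sqrt N S_N$ converges weakly in $\ell^\infty((0,1))$ to $a\mathbb G$. Here $\mathbb G$ is the Brownian bridge, the continuous centred Gaussian process with covariance $\min\{u,u'\}-uu'$.
\end{theorem}

\begin{outline}
By (\ref{eq:rep}) and Jensen's inequality, it suffices to bound the oscillations of a weighted empirical process of the $U_i$. An increment of that process over a length $t$, divided by $1-t$, is a martingale in $t$. Doob's inequality then gives tightness. The marginals converge because the summands are small and independent.
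\end{outline}

\subsection{Frequentist asymptotics}

\subsubsection{Posterior consistency}

We keep the original condition on the truth, and relax the Lipschitz condition on $Q_0$ to boundedness.

\begin{assumption}[Lipschitz truth]\label{as:lip}
The function $Q^*$ is $M$-Lipschitz on $[0,1]$ for some $M>0$, and $Q_0$ is bounded and measurable.
\end{assumption}

\begin{theorem}\label{th:mean}
Under Assumptions \ref{as:alpha}--\ref{as:lip}, the recursion (\ref{eq:fit}) satisfies $d_2(Q_n^\dagger,Q^*)\to0$ a.s.$[P^*]$.
\end{theorem}

\begin{outline}
The copula update is within $\sigma_n$ of the step update in $L^1$. Hence $\|Q_n^\dagger-Q^*\|_p^p$ is an almost supermartingale, by one calculation that covers both $p=2$ and $p=4$. The drift controls the error away from $u=0$ and $u=1$, and the $L^4$ bound controls it near these endpoints.
\end{outline}

Since the posterior spread vanishes by (\ref{eq:var}), consistency passes from the estimate to the QMP.

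\begin{theorem}\label{th:post}
Under Assumptions \ref{as:alpha}--\ref{as:lip}, for every $\varepsilon>0$,
\[
\Pi_n\left(d_2(Q_{n\infty}^\dagger,Q^*)\ge\varepsilon\mid Y_{1:n}\right)\to0\quad\textnormal{a.s.}[P^*].
\]
\end{theorem}

\subsubsection{Posterior contraction rate}

\citet{FY2024} do not treat the endpoints separately, because they apply the bound $|Q^*(u)-y|\le M|u-P^*(y)|$ at $y=Q_n^\dagger(u)$. This bound relies on $Q^*(P^*(y))=y$, and can fail outside the support. For $P^*=\mathcal U(0,1)$ and $y=2$, it reads $2-u\le1-u$. Their Theorems 5 and 6 use it to obtain the a.s.\ rate $n^{-\delta/2}$, for every $\delta\in(0,1)$, whenever $Q^*$ and $Q_0$ are Lipschitz, $a>M/2$ and $k>4$. In fact, a single overshoot rules out every polynomial rate.

\begin{proposition}\label{prop:lower}
Suppose that Assumptions \ref{as:alpha} and \ref{as:lip} hold. On the event that $Q_m^\dagger(u_0)>Q^*(1)$ for some $m\ge0$ and $u_0\in(0,1)$, we have, for all $K,\delta>0$,
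\[
\liminf_{n\to\infty}\,(\log n)\,d_2^2(Q_n^\dagger,Q^*)>0,\qquad
\Pi_n\left(d_2(Q_{n\infty}^\dagger,Q^*)\ge Kn^{-\delta/2}\mid Y_{1:n}\right)\to1.
\]
\end{proposition}

The choice $Q^*(u)=u$, $Q_0(u)=2u$, $a=1$ and $k=5$ is therefore a counterexample to both theorems. Even the start $Q_0(u)=Q^*(u)=u$ does not help. In that case $Q_1(u)\to(1+\alpha_1)u$ as $Y_1\to1$, so with positive probability the continuous function $Q_1$ exceeds $1$ on an interval.

A small change to the algorithm removes the problem without requiring knowledge of the support. In the \textit{truncated recursion}, each value $Q_i(u)$ in (\ref{eq:fit}) is moved to the nearest point of $I_i=[\min_{j\le i}Y_j,\max_{j\le i}Y_j]$ before $P_i$ and $Q_i^\dagger$ are computed. Predictive resampling is unchanged.

\begin{theorem}\label{th:rate}
Suppose that Assumptions \ref{as:alpha}--\ref{as:lip} hold with $a\ge M/2$ and $k\ge2$. For every $\delta\in(0,1)$ and $K>0$, the truncated recursion satisfies
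\[
n^\delta d_2^2(Q_n^\dagger,Q^*)\to0,\qquad
\Pi_n\left(d_2(Q_{n\infty}^\dagger,Q^*)\ge Kn^{-\delta/2}\mid Y_{1:n}\right)\to0\quad\textnormal{a.s.}[P^*].
\]
\end{theorem}

\section{Discussion and extensions}\label{sec:disc}

The Gaussian form of the copula plays little part in our arguments. Tightness uses only its uniform margins, and consistency of the estimate uses only a bound on its mean displacement. The maximal inequality behind Theorem \ref{th:gp} also allows weights of either sign. It therefore applies, conditionally on the covariates, to the increments $\alpha_iX_{ij}g_i$ that arise in quantile regression.

We have not determined the exact rate of the untruncated recursion. Proposition \ref{prop:lower} locates the obstruction at the extreme quantiles, so it leaves open a polynomial rate on compact subintervals of $(0,1)$.

\begin{appendices}

\section{Prerequisite theory}\label{app:pre}

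We use Doob's inequality, $\E\sup_{t\le h}W_t^4\le(4/3)^4\,\E W_h^4$ for a right-continuous martingale $W$, and the following four classical results.

\begin{thm}[\citealp{Lor1953}; see also \citealp{BL2019}, Section 2]\label{thm:rearr}
If $1\le p<\infty$ and $f,g\in L^p((0,1))$, then $\|f^\dagger-g^\dagger\|_p\le\|f-g\|_p$.
\end{thm}

\begin{thm}[\citealp{IN1968}]\label{thm:IN}
If a series of independent random elements of a separable Banach space converges in probability, then it converges a.s.
\end{thm}

\begin{thm}[\citealp{Bil1999}, Theorems 7.4 and 7.5]\label{thm:weak}
For $x\in C[0,1]$, let
\[
\omega_m(x)=\max_{0\le j<m}\ \sup_{0\le t\le1/m}|x(j/m+t)-x(j/m)|.
\]
Let $X_N$ and $X$ be random elements of $C[0,1]$. Suppose that the finite-dimensional distributions of $X_N$ converge to those of $X$, and that $\lim_m\limsup_N\Pr(\omega_m(X_N)\ge\varepsilon)=0$ for each $\varepsilon>0$. Then $X_N$ converges weakly to $X$.
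\end{thm}

\begin{thm}[\citealp{RS1971}]\label{thm:RS}
Let $L_n,B_n,C_n,D_n$ be nonnegative and adapted to a filtration $(\mathcal F_n)$, with
\[
\E[L_{n+1}\mid\mathcal F_n]\le(1+B_n)L_n+C_n-D_n.
\]
If $\sum_n(B_n+C_n)<\infty$ a.s., then a.s.\ $L_n$ has a finite limit and $\sum_nD_n<\infty$.
\end{thm}

\section{Proofs of main results}\label{app:proofs}

\subsection{Theorem \ref{th:exist}}

Let $c_\rho=\partial H_\rho/\partial u$ be the Gaussian copula density, which is symmetric and has uniform margins. Differentiation and symmetry give
\[
c_\rho(\Phi(x),\Phi(y))=\frac{\phi\{(x-\rho y)/\sigma\}}{\sigma\phi(x)}=\frac{\phi\{(y-\rho x)/\sigma\}}{\sigma\phi(y)}.
\]
Multiplying the two expressions, we obtain
\[
\int_0^1\!\!\int_0^1c_\rho^2\,du\,dv=\frac1{\sigma^2}\iint_{\R^2}\phi\Big(\frac{x-\rho y}\sigma\Big)\,\phi\Big(\frac{y-\rho x}\sigma\Big)\,dx\,dy=\frac1{\sigma^2},
\]
because the map $(x,y)\mapsto(x-\rho y,\,y-\rho x)/\sigma$ has determinant $1$.

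Now $|g_i|\le1$, and $g_i'=1-c_{\rho_i}(\cdot,V_i)$ has $\E\|g_i'\|_2^2=\sigma_i^{-2}-1$. Hence $\E\|g_i\|_{1,2}^2\le\sigma_i^{-2}$. Inner products of $g_i$ with fixed elements of the separable space $H^1((0,1))$ are measurable by Fubini's theorem, so $g_i$ is a random element of that space. The $g_i$ are independent and centred, hence orthogonal, and
\[
\sum_i\alpha_i^2\,\E\|g_i\|_{1,2}^2\le\frac{a^2}c\sum_ii^{k-2}<\infty.
\]
Thus $\sum_i\alpha_ig_i$ converges in $H^1((0,1))$ in mean square, and a.s.\ by Theorem \ref{thm:IN}. \qed

\subsection{Theorem \ref{th:gp}}

Each $g_i$ is continuous on $[0,1]$ with $g_i(0)=g_i(1)=0$. We start with a maximal inequality that holds for arbitrary bandwidths.

\begin{lem}\label{lem:max}
Let $w_i$ be real numbers with $\sum_iw_i^2<\infty$. Then $X=\sum_iw_ig_i$ converges uniformly a.s. Whenever $0\le s<s+h\le1$ and $h\le1/2$,
\begin{equation}\label{eq:max}
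\E\sup_{0\le t\le h}|X(s+t)-X(s)|^4\le\Big(\frac83\Big)^4\Big\{3h^2\Big(\sum_iw_i^2\Big)^2+h\sum_iw_i^4\Big\}.
\end{equation}
\end{lem}

\begin{proof}
Suppose first that finitely many $w_i$ are nonzero, and let
\[
G(t)=\sum_iw_i\{t-\Ind(s<U_i\le s+t)\}.
\]
By (\ref{eq:rep}), $X(s+t)-X(s)=\E_ZG(t)$. Jensen's inequality thus bounds the left side of (\ref{eq:max}) by $\E\sup_{t\le h}G(t)^4$. Next,
\[
\frac{G(t)}{1-t}=\sum_iw_i\left\{\frac{\Ind(U_i\notin(s,s+t])}{1-t}-1\right\}
\]
is a right-continuous martingale on $[0,h]$, for the filtration generated by the indicators. Indeed, the $U_i$ are independent, and given that $U_i$ avoids $(s,s+t]$, it avoids the larger interval $(s,s+t']$ with probability $(1-t')/(1-t)$. As $1/2\le1-t\le1$, Doob's inequality gives
\[
\E\sup_{t\le h}G(t)^4\le(8/3)^4\,\E G(h)^4.
\]
The variables $h-\Ind(s<U_i\le s+h)$ are independent and centred, with second and fourth moments at most $h$. Expanding $\E G(h)^4$ yields (\ref{eq:max}).

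Taking $h=1/2$ and $s\in\{0,1/2\}$ shows that $\E\|X\|_\infty^4\le C(\sum_iw_i^2)^2$ for finite sums. The partial sums of an infinite series are therefore Cauchy in $C[0,1]$ in fourth mean. They converge in that sense, so (\ref{eq:max}) passes to the limit, and they converge a.s.\ by Theorem \ref{thm:IN}.
\end{proof}

Write $X_N=\sqrt NS_N=\sum_{i\ge N}w_{Ni}\,g_i$ with $w_{Ni}=a\sqrt N/(i+1)$. These weights satisfy
\begin{equation}\label{eq:weights}
\frac{a^2N}{N+1}\le\sum_{i\ge N}w_{Ni}^2\le a^2,\qquad\max_{i\ge N}w_{Ni}\le\frac a{\sqrt N}.
\end{equation}

\paragraph{Tightness.}
For $m\ge2$, we sum (\ref{eq:max}) over the $m$ intervals of length $h=1/m$ to get
\[
\E\,\omega_m(X_N)^4\le Cm\Big(\frac1{m^2}+\frac1{mN}\Big)=C\Big(\frac1m+\frac1N\Big).
\]
Markov's inequality now gives the oscillation condition of Theorem \ref{thm:weak}.

\paragraph{Marginals.}
Fix $u_1,\ldots,u_r\in(0,1)$ and $\theta_1,\ldots,\theta_r\in\R$. The variables $\zeta_i=\sum_l\theta_lg_i(u_l)$ are independent, centred and uniformly bounded. As $\rho\to1$, we have $H_\rho(u,v)\to\Ind(v<u)$ for $v\ne u$. Bounded convergence gives
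\[
\Var\zeta_i\to\tau^2=\sum_{l,l'}\theta_l\theta_{l'}\left(\min\{u_l,u_{l'}\}-u_lu_{l'}\right).
\]
By Taylor expansion and (\ref{eq:weights}),
\[
\E\exp\Big\{\sqrt{-1}\sum_l\theta_lX_N(u_l)\Big\}=\prod_{i\ge N}\Big\{1-\tfrac12w_{Ni}^2\Var\zeta_i+O(w_{Ni}^3)\Big\}\to e^{-a^2\tau^2/2}.
\]
Theorem \ref{thm:weak} shows that $X_N$ converges weakly to $a\mathbb G$ in $C[0,1]$. This space embeds isometrically in $\ell^\infty((0,1))$, which completes the proof. \qed

\subsection{Theorem \ref{th:mean}}\label{app:mean}

We first bound the smoothing error.

\begin{lem}\label{lem:smooth}
For $\rho\in(0,1)$ and $v\in[0,1]$, we have $\int_0^1|H_\rho(u,v)-\Ind(v<u)|\,du\le\sigma$.
\end{lem}

\begin{proof}
The integrand vanishes if $v\in\{0,1\}$. Otherwise let $z=\Phi^{-1}(v)$. As $H_\rho(\cdot,v)$ is the distribution function of $U=\Phi(\rho z+\sigma Z)$, the integral equals $\E|U-\Phi(z)|$. Since $\phi\le1/2$, we have $\E|U-\Phi(\rho z)|\le\sigma/2$. Since $\Phi-1/2$ is odd, and concave on $[0,\infty)$, we also have $|\Phi(z)-\Phi(\rho z)|\le(1-\rho)|\Phi(z)-1/2|\le\sigma/2$.
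\end{proof}

\paragraph{Drift.}
Let $F(y)=\Pr(Y_1<y)$ and $\mathcal F_n=\sigma(Y_{1:n})$, and define
\[
e_n(u)=Q_n^\dagger(u)-Q^*(u),\qquad\mu_n(u)=F(Q_n^\dagger(u))-u.
\]
Each $e_n$ is bounded by a constant depending on $n$. We may write $Y_i=Q^*(\xi_i)$ for i.i.d.\ uniform $\xi_i$. As $Q^*$ is nondecreasing and $M$-Lipschitz, the event $\{Y_1<Q^*(u)+x\}$ contains $\{\xi_1<u+x/M\}$ when $x>0$, and is contained in it when $x<0$. Hence, at each $u$,
\begin{equation}\label{eq:drift}
\mu_n\ge\min\{e_n/M,\,1-u\}\ \text{ if }e_n>0,\qquad-\mu_n\ge\min\{|e_n|/M,\,u\}\ \text{ if }e_n<0.
\end{equation}
In particular, $e_n\mu_n\ge0$.

\paragraph{Almost supermartingale.}
By (\ref{eq:inverse}) and Lemma \ref{lem:smooth} with $v=P_{n-1}(Y_n)$, the update (\ref{eq:fit}) reads
\begin{equation}\label{eq:step}
Q_n(u)-Q^*(u)=e_{n-1}(u)+\alpha_n\left\{u-\Ind\big(Y_n<Q_{n-1}^\dagger(u)\big)+b_n(u)\right\},
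\end{equation}
where $|b_n|\le1$ and $\|b_n\|_1\le\sigma_n$. The expression in braces lies in $[-1,1]$, and its first two terms together have conditional mean $-\mu_{n-1}(u)$ given $\mathcal F_{n-1}$.

Let $p\in\{2,4\}$. For $|h|\le\alpha_n$, the binomial theorem gives $(x+h)^p\le x^p+px^{p-1}h+C\alpha_n^2(1+x^p)$. H\"older's inequality gives
\[
\int|e_{n-1}|^{p-1}|b_n|\le\|e_{n-1}\|_p^{p-1}\|b_n\|_p\le\sigma_n^{1/p}\left(1+\|e_{n-1}\|_p^p\right).
\]
Since $\|e_n\|_p\le\|Q_n-Q^*\|_p$ by Theorem \ref{thm:rearr}, it follows that
\[
\E\left[\|e_n\|_p^p\mid\mathcal F_{n-1}\right]\le(1+\gamma_n)\|e_{n-1}\|_p^p+\gamma_n-p\,\alpha_n\int e_{n-1}^{p-1}\mu_{n-1},
\]
where $\gamma_n=p\,\alpha_n\sigma_n^{1/p}+C\alpha_n^2$ is summable and the last integral is nonnegative. We apply Theorem \ref{thm:RS} and use $\sum_n\alpha_n=\infty$. Almost surely, both $\|e_n\|_2$ and $\|e_n\|_4$ have finite limits, and $\liminf_n\int e_n^3\mu_n=0$.

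\paragraph{Identifying the limit.}
Fix $\eta\in(0,1/2)$. If $u\in[\eta,1-\eta]$ and $|e_n(u)|>M\eta$, then (\ref{eq:drift}) gives $|\mu_n(u)|\ge\eta$, so that $e_n^3\mu_n\ge M\eta^2e_n^2$ at $u$. Using the Cauchy--Schwarz inequality outside $[\eta,1-\eta]$, we obtain
\[
\|e_n\|_2^2\le M^2\eta^2+\frac1{M\eta^2}\int e_n^3\mu_n+\sqrt{2\eta}\,\|e_n\|_4^2.
\]
Let $n\to\infty$ along a subsequence on which the integral tends to zero, and then let $\eta\to0$. This shows that the limit of $\|e_n\|_2$ is zero a.s. \qed

\subsection{Theorem \ref{th:post}}

Theorem \ref{thm:rearr} gives $d_2(Q_{n\infty}^\dagger,Q_n^\dagger)\le\|S_{n+1}\|_2$, and $S_{n+1}$ is independent of the data. By (\ref{eq:var}) and Markov's inequality, for every $r>0$,
\begin{equation}\label{eq:spread}
\Pi_n\left(d_2(Q_{n\infty}^\dagger,Q_n^\dagger)\ge r\mid Y_{1:n}\right)\le\frac{a^2}{nr^2}.
\end{equation}
By Theorem \ref{th:mean}, a.s.\ $d_2(Q_n^\dagger,Q^*)<\varepsilon/2$ for all large $n$. Taking $r=\varepsilon/2$ and using the triangle inequality finishes the proof. \qed

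\subsection{Proposition \ref{prop:lower}}

For $n\ge m$, let $t_n=\sum_{i=m+1}^n\alpha_i$ and $B_n(u)=Q_m^\dagger(u)-t_n(1-u)$. This function is nondecreasing and left-continuous, so $B_n^\dagger=B_n$. If $Q_{n-1}^\dagger\ge B_{n-1}$, then $Q_n\ge B_n$ because $H_\rho\le1$, and hence $Q_n^\dagger\ge B_n$. By induction, $Q_n^\dagger\ge B_n$ for all $n\ge m$.

Put $\eta=Q_m^\dagger(u_0)-Q^*(1)>0$. For $n>m$, we have $e_n(u)\ge\eta/2$ whenever $u\ge\max\{u_0,\,1-\eta/(2t_n)\}$. Thus $\|e_n\|_2^2\ge\eta^3/(8t_n)$ for large $n$, and the first claim follows from $t_n\sim a\log n$. For the second, apply (\ref{eq:spread}) with $r=\|e_n\|_2/2$, which eventually exceeds $Kn^{-\delta/2}$ and satisfies $nr^2\to\infty$. \qed

\subsection{Theorem \ref{th:rate}}

We use the notation of Appendix \ref{app:mean} for the truncated recursion, and set $L_n=\|e_n\|_2^2$. For $n\ge1$, the function $Q_n^\dagger$ takes values in $[Q^*(0),Q^*(1)]$, so $-Mu\le e_n(u)\le M(1-u)$. Thus $|e_n|\le M$, and (\ref{eq:drift}) gives $e_n\mu_n\ge e_n^2/M$.

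If $\bar x$ is the point of $I_n$ nearest to $x$, then $|\bar x-y|\le\max\{|x-y|,\operatorname{dist}(y,I_n)\}$ for every $y$. Truncation therefore increases the squared $L^2$ error by at most
\[
R_n=M^2\Big\{\big(\min_{i\le n}\xi_i\big)^2+\big(1-\max_{i\le n}\xi_i\big)^2\Big\},\qquad\text{where }\E R_n=\frac{4M^2}{(n+1)(n+2)}.
\]
Identity (\ref{eq:step}) holds before truncation. Squaring it, integrating and using Theorem \ref{thm:rearr}, we find for $n\ge2$ that
\[
\E[L_n\mid\mathcal F_{n-1}]\le\Big(1-\frac{2\alpha_n}M\Big)L_{n-1}+r_n,\qquad r_n=2M\alpha_n\sigma_n+\alpha_n^2+\E[R_n\mid\mathcal F_{n-1}].
\]
Here $1-2\alpha_n/M\le n/(n+1)$ since $a\ge M/2$, and $\E r_n=O(n^{-2})$ since $k\ge2$. For $\delta<\delta'<1$, it follows that
\[
\E\left[(n+1)^{\delta'}L_n\mid\mathcal F_{n-1}\right]\le n^{\delta'}L_{n-1}+(n+1)^{\delta'}r_n.
\]
The last terms have summable expectations, so they are a.s.\ summable. By Theorem \ref{thm:RS}, $(n+1)^{\delta'}L_n$ is a.s.\ bounded, and hence $n^\delta L_n\to0$ a.s. The posterior statement follows from (\ref{eq:spread}) with $r=Kn^{-\delta/2}/2$. \qed

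\end{appendices}
\end{document}
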